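# ON UNBIASED ESTIMATION OF LINEAR SYSTEMS WITH INDEPENDENT ERRORS OF KNOWN COVARIANCE

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Tagawa [1] applied his multiplier rule to two separate problems. One was minimum-variance unbiased estimation in the model $y=S\lambda+e$, where only the mean and the covariance of $e$ are given. The other was the control of a linear system. Here we take up the first problem for data produced by a linear system in discrete time,

$$x_{t+1}=Ax_t+Bu_t+e_t. \tag{1.1}$$

The states $x_t\in\mathbb R^d$ are observed, and the inputs $u_t\in\mathbb R^k$ are known and nonrandom. The errors are independent, with mean zero and a known positive definite covariance $V$. Their laws are unknown and may change with $t$.

Our problem $(\bar E)$ is to minimize the variance of an estimator subject to exact unbiasedness for all $A$ and $B$, all initial states, and all such errors with sufficiently many moments. The regressors now depend on the errors, and least squares is biased, as Hurwicz [2] showed in 1950. It is not evident that any estimator satisfies these infinitely many equality constraints.

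We prove that they can be satisfied in every dimension. For arbitrary inputs, $A$ has an exactly unbiased estimator which is a polynomial in a single trajectory of fixed length. So has $B$, once the inputs have spanned $\mathbb R^k$. No stability is needed. When the inputs are absent, constant, periodic or sinusoidal, we obtain unbiased estimators which, for stable systems and errors with bounded high moments, have the asymptotic covariance of least squares. This is the least possible value for normal errors. Thus the Gauss–Markov theorem has a counterpart for (1.1), exact as to bias and asymptotic as to variance, in which the form of the error laws is not specified.

Section 2 introduces the algebra of estimable polynomials and a determinant identity. Section 3 contains the main theorems. It also shows that, for $d\ge2$, we can neither leave the scale of $V$ unknown nor weaken independence to a martingale condition. Section 4 treats low dimensions, scalar autoregressions of any order, and systems under feedback.

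## § 2. Preliminaries.

We allow several lags and consider

$$\alpha(F)x_t=Bu_t+e_t\quad(t\ge0),\qquad \alpha(z)=z^pI-A_1z^{p-1}-\dots-A_p, \tag{2.1}$$

where $Fx_t=x_{t+1}$. The case $p=1$ is (1.1). The initial values $x_0,\dots,x_{p-1}$ are nonrandom and arbitrary. The input sequence is fixed, and $k=0$ means that there is no input.

Errors are called *admissible* if they are independent, with mean zero and covariance $V$. Replacing $x_t$ by $V^{-1/2}x_t$, we take $V=I$ wherever $V$ is not displayed. We shall use the fact that every finite set lies in the support of a finitely supported law with mean zero and covariance $I$. To see this, give the set a small mass and choose the remainder with the required mean and covariance.

Let $\mathcal F_s$ be generated by $e_0,\dots,e_{s-1}$. Let $\mathcal R$ be the ring of real polynomials in the entries of $A_1,\dots,A_p$. A *statistic* will mean a real polynomial in finitely many coordinates of the $x_t$, with coefficients depending only on $V$ and the inputs.

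DEFINITION 2.1. An element $h\in\mathcal R$ is *estimable* if, for every $s\ge0$, there are a statistic $T$ and an integer $q\ge\deg T$ such that

$$E[T\mid\mathcal F_s]=h$$

for all $A_1,\dots,A_p,B$, all initial values, and all admissible errors with finite $q$-th moments. The set of estimable elements is denoted by $\mathcal E$.

It suffices to check this condition for arbitrarily large $s$.

LEMMA 2.1. *The set $\mathcal E$ is a subalgebra of $\mathcal R$. Moreover, $h\in\mathcal R$ is estimable if, for every $s$, there are finitely many $g_\nu\in\mathcal E$ and statistics $T_\nu$ such that $E[\sum g_\nu T_\nu\mid\mathcal F_s]=h$ in the above sense.*

PROOF. Choose $s'\ge s$ so that the $T_\nu$ are $\mathcal F_{s'}$-measurable, and choose statistics $G_\nu$ with $E[G_\nu\mid\mathcal F_{s'}]=g_\nu$. Then $E[\sum G_\nu T_\nu\mid\mathcal F_s]=h$ when the errors have enough moments. This proves the second assertion, and closure under products is a special case of it. Clearly $\mathcal E$ is a vector space containing the constants. Q. E. D.

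Put $N=dp$ and $\chi(z)=\det\alpha(z)$. Stack $x_{jp},\dots,x_{jp+p-1}$ into $X_j\in\mathbb R^N$, and form $U_j$ from the inputs in the same way. Then

$$X_{j+1}=CX_j+\tilde BU_j+\varepsilon_j, \tag{2.2}$$

where $C$ is the $p$-th power of the companion matrix of $\alpha$. The vector $\varepsilon_j$ is obtained from $e_{jp},\dots,e_{jp+p-1}$ by a block triangular matrix with identity diagonal. Hence the $\varepsilon_j$ are independent and have a common covariance $\Sigma$ with $\det\Sigma=1$.

For a polynomial $f=\sum f_jz^j$ and a sequence $v$, write $v(f)=\sum f_jv_j$. Given $2N$ real polynomials, let $D(f_1,\dots,f_{2N})$ be the determinant whose $i$-th column is

$$\big(X^1(zf_i),\,X^1(f_i),\,\dots,\,X^N(zf_i),\,X^N(f_i)\big)',$$

where superscripts denote coordinates. This is a statistic.

For a square matrix or a scalar $C$, define an alternating bilinear map on polynomials by

$$\Omega_C(z^j,z^t)=C^{\,t-j-1}\qquad(j<t),$$

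with $C^0=I$. Exterior products of forms are taken as signed sums over shuffles. Since two-forms commute, the $2N$-form $\Phi=\det\Omega_C$ is well defined. For the matrix in (2.2) it has values in $\mathcal R$. It is unchanged when all its arguments are multiplied by $z$. Triangularizing $C$ over a field containing its eigenvalues $r_a$, we obtain

$$\Phi=\Omega_{r_1}\wedge\dots\wedge\Omega_{r_N}. \tag{2.3}$$

LEMMA 2.2. *Let $f_i\in z^s\mathbb R[z]$ and $U(f_i)=0$ for all $i$. For admissible errors with finite moments of order $2N$,*

$$E[D(f_1,\dots,f_{2N})\mid\mathcal F_{sp}]=\Phi(f_1,\dots,f_{2N}).$$

PROOF. We have $X(zf_i)=CX(f_i)+\varepsilon(f_i)$, so row operations replace $X^a(zf_i)$ by $\varepsilon^a(f_i)$. We compute the conditional mean of the resulting determinant for all $f_i\in z^s\mathbb R[z]$, without the condition on $U$. It is multilinear and alternating, so we may take $f_i=z^{t_i}$ with $s\le t_1<\dots<t_{2N}$. It then equals

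$$\sum_{\tau\in S_{2N}}\operatorname{sgn}\tau\prod_{a=1}^N\varepsilon^a_{t_{\tau(2a-1)}}X^a_{t_{\tau(2a)}}.$$

Write each $X_t$ as an $\mathcal F_{sp}$-measurable vector plus $\sum_{s\le j<t}C^{t-j-1}\varepsilon_j$, and expand. The $N$ displayed errors belong to distinct times. By independence, a term has conditional mean zero unless each of these times occurs again. There are only $N$ factors $X$, so each must supply one of these times, and each time occurs exactly twice. Thus neither the past, nor the inputs, nor any moment of order greater than two contributes.

Put $c_{ba}(j,t)=(C^{t-j-1}\Sigma)_{ba}$ for $j<t$, and $c_{ba}(j,t)=0$ otherwise. The conditional mean is

$$\sum_{\sigma\in S_N}\ \sum_{\tau\in S_{2N}}\operatorname{sgn}\tau\prod_a c_{\sigma(a),a}\big(t_{\tau(2a-1)},t_{\tau(2\sigma(a))}\big).$$

Permuting the even positions of $\tau$ by $\sigma$ turns this into

$$\sum_\sigma\operatorname{sgn}\sigma\bigwedge_a(\Omega_C\Sigma)_{\sigma(a),a}=\det(\Omega_C\Sigma)=\Phi,$$

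evaluated at $z^{t_1},\dots,z^{t_{2N}}$. Q. E. D.

The next lemma removes the dependence of the condition $U(f_i)=0$ on time.

LEMMA 2.3. *There is a non-zero $\psi\in\mathbb R[z]$ such that $\Phi(f_1,\dots,f_{2N})\in\mathcal E$ whenever all $f_i$ belong to $\psi\mathbb R[z]$.*

PROOF. Let $z$ act on real sequences as the forward shift, so that $(gv)(f)=v(gf)$. Let $\mathcal U$ be the real span of the coordinate sequences of $U$. Let $\mathcal M$ be the $\mathbb R[z]$-module generated by $\mathcal U$, and $\mathcal T$ its torsion submodule. Since $\mathcal M$ is finitely generated, some $\psi\ne0$ annihilates $\mathcal T$, and $\mathcal M/\mathcal T$ is free.

In a basis of $\mathcal M/\mathcal T$, the image of $\mathcal U$ consists of vectors of polynomials of degree less than some $L$. Hence, for any $s$, the images of

$$\mathcal U_l=z^{s+lL}\mathcal U,\qquad l=0,\dots,2N,$$

form a direct sum.

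Let $f_i\in\psi\mathbb R[z]$. The functional $v\mapsto v(f_i)$ vanishes on $\mathcal T$. So there is a functional on $\sum_l\mathcal U_l$ which agrees with it on $\mathcal U_l$ and vanishes on $\mathcal U_{l'}$ for $l'\ne l$. On a finite-dimensional space of sequences the evaluations span the dual. This functional therefore has the form $v\mapsto v(g_{il})$ for a polynomial $g_{il}$.

Put $f_i^y=f_i-\sum_ly_lg_{il}$. The expression $\Phi(f_1^y,\dots,f_{2N}^y)$ has degree at most $2N$ in the $2N+1$ variables $y_l$. Its alternating sum over $y\in\{0,1\}^{2N+1}$ is therefore zero. Thus $\Phi(f_1,\dots,f_{2N})$ is a linear combination of the values with $y\ne0$.

If $y_l=1$, then $U(z^{s+lL}f_i^y)=0$ for all $i$. By Lemma 2.2 and the shift invariance of $\Phi$, the corresponding value is the conditional mean of a statistic given $\mathcal F_{sp}$. Q. E. D.

LEMMA 2.4. *Let $\rho_2,\dots,\rho_N,\zeta$ belong to a field containing $\mathbb R$, and suppose that $\psi(\zeta)\ne0$. Let $\mathrm{ev}_\zeta$ denote evaluation at $\zeta$. Then*

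$$\Omega_{\rho_2}\wedge\dots\wedge\Omega_{\rho_N}\wedge\mathrm{ev}_\zeta$$

*does not vanish identically on the polynomial multiples of $\psi$ over that field.*

PROOF. The value $\Omega_\rho(z^j,z^t(z-\rho))$ is $1$ for $t=j$ and $0$ for $t>j$. Hence $\Omega_\rho$ has infinite rank, and it cannot vanish identically on a subspace of finite codimension. As the field is infinite, there are multiples $f,g$ of $\psi\prod_b(z-\rho_b)$ with $\prod_b\Omega_{\rho_b}(f,g)\ne0$.

Take $L$ larger than the degrees of $\psi,f,g$, and use the arguments

$$z^Lf,\ z^Lg,\ \dots,\ z^{(N-1)L}f,\ z^{(N-1)L}g,\ \psi.$$

For $j<iL$ we have $\Omega_{\rho_b}(z^j,z^{iL}g)=\rho_b^{\,iL-j-1}g(\rho_b)=0$, and likewise for $f$. So different pairs are orthogonal to one another and to $\psi$, for every $\Omega_{\rho_b}$. The value of the form is

$$(N-1)!\,\psi(\zeta)\prod_b\Omega_{\rho_b}(f,g)\ne0.$$

Q. E. D.

LEMMA 2.5. *The roots of $\chi$, taken in an algebraic closure of the quotient field of $\mathcal R$, are integral over $\mathcal E$.*

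PROOF. It suffices to treat their $p$-th powers $r_1,\dots,r_N$. The integral closure of a subring in a field is the intersection of the valuation rings containing that subring ([3], Corollary 5.22). Suppose, then, that a valuation ring $\mathcal O\supset\mathcal E$ omits some $r_a$. Number them so that $r=r_1$ satisfies $r_a/r\in\mathcal O$ for all $a$. Then $r\notin\mathcal O$ and $1/r\in\mathcal O$.

The set

$$\mathfrak p=\{c: cr^\nu\in\mathcal O\text{ for all }\nu\ge0\}$$

is a proper ideal of $\mathcal O[r]$ contained in $\mathcal O$. It is maximal, because $cr^\nu\notin\mathcal O$ implies $c^{-1}\in r^\nu\mathcal O$. Pass to the field $\mathcal O[r]/\mathfrak p$, which contains $\mathbb R$. Let $\bar{\mathcal O}$, $\rho_a$ and $\rho$ be the images of $\mathcal O$, $r_a$ and $r$. By construction,

$$c\rho^\nu\in\bar{\mathcal O}\ \text{ for all large }\nu\quad\Longrightarrow\quad c=0. \tag{2.4}$$

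In particular, $\rho$ is transcendental over $\mathbb R$. Otherwise $\mathbb R[1/\rho]\subset\bar{\mathcal O}$ would be a field containing all its powers. Hence $\psi(\rho)\psi(1/\rho)\ne0$.

Fix $f_1,\dots,f_{2N-1}\in\psi\mathbb R[z]$. For large $\nu$,

$$\Omega_{\rho_a}(f_i,z^\nu\psi)=\rho_a^{\nu-1}\psi(\rho_a)f_i(1/\rho_a)$$

if $\rho_a\ne0$, and the value is zero if $\rho_a=0$. By (2.3), the image of $\Phi(f_1,\dots,f_{2N-1},z^\nu\psi)$ is therefore

$$\sum_{a:\,\rho_a\ne0}\rho_a^{\nu-1}\psi(\rho_a)\,\Psi_a(f_1,\dots,f_{2N-1}),\qquad \Psi_a=\Big(\bigwedge_{b\ne a}\Omega_{\rho_b}\Big)\wedge\mathrm{ev}_{1/\rho_a}.$$

It belongs to $\bar{\mathcal O}$ by Lemma 2.3.

Apply to this sequence in $\nu$ the operator $\prod_{b:\,\rho_b\ne\rho}\rho^{-1}(F-\rho_b)$, whose coefficients lie in $\bar{\mathcal O}$. Only the terms with $\rho_a=\rho$ remain. They are equal to one another and are multiplied by a non-zero constant. Since the characteristic is zero, (2.4) gives $\Psi_1(f_1,\dots,f_{2N-1})=0$. By multilinearity this holds for all multiples of $\psi$ over the field, contrary to Lemma 2.4. Q. E. D.

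## § 3. Unbiased estimation of linear systems.

We first recover the matrix Laurent polynomial which, for a stable system, is the inverse of the spectral density up to a constant factor.

THEOREM 3.1. *For every $d$, $p$ and input sequence, all coefficients of the entries of*

$$K(z)=\alpha(1/z)'\,V^{-1}\alpha(z)$$

*are estimable. If $p=1$, then $\mathcal E=\mathcal R$.*

PROOF. Multiplying together integral equations for the roots of $\chi$, we obtain a monic $\Xi\in\mathcal E[z]$ divisible by $\chi$. As $\chi$ is monic, the quotient lies in $\mathcal R[z]$. Thus $H(z)=\Xi(z)\alpha(z)^{-1}$ is a polynomial matrix over $\mathcal R$, of degree at most $b=\deg\Xi$. By (2.1),

$$y_t:=\Xi(F)x_t=H(F)(Bu_t+e_t).$$

The vectors $y_t$ with $t\ge s$ are jointly independent of $\mathcal F_s$. They satisfy $\operatorname{Cov}(y_t,y_{t+j})=G_j$, where

$$G(z)=\sum_{|j|\le b}G_jz^j=H(z)H(1/z)'=\Xi(z)\Xi(1/z)K(z)^{-1}. \tag{3.1}$$

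Choose a non-zero $f\in z^{s+b}\mathbb R[z]$ satisfying the finitely many conditions $u(z^if)=0$, $0\le i\le b$. Then $y(f)$ has mean zero. Hence, for $t\ge s$,

$$E[y(f)y_t'\mid\mathcal F_s]=\sum_jf_jG_{t-j}.$$

These include all the coefficients of $f(z)G(z)$. Multiplication by $f$ is an injective real linear map, so each $G_j$ is a real linear combination of them. The entries of $y(f)y_t'$ are combinations of statistics with coefficients in $\mathcal E$. By Lemma 2.1, the entries of every $G_j$ belong to $\mathcal E$.

Put $\gamma(z)=\det G(z)$. By (3.1),

$$\gamma(z)K(z)=\Xi(z)\Xi(1/z)\operatorname{adj}G(z), \tag{3.2}$$

and both $\gamma$ and the right side have coefficients in $\mathcal E$.

We claim that no maximal ideal of $\mathcal E$ contains all the coefficients of $\gamma$. Indeed, $\gamma(z)=\Upsilon(z)\Upsilon(1/z)$, where $\Upsilon=\Xi^d/\chi$ is monic. Its coefficients lie in the integral extension of $\mathcal E$ generated by the roots of $\chi$. Every prime ideal has a prime lying over it in an integral extension ([3], Theorem 5.10). Modulo such a prime, $\Upsilon(z)\Upsilon(1/z)$ is a product of non-zero Laurent polynomials over a domain. This proves the claim.

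Multiplication by $\gamma$, on Laurent polynomials with exponents between $-p$ and $p$, is given by a finite matrix over $\mathcal E$. By the claim, this matrix has full column rank modulo every maximal ideal. Its maximal minors therefore generate the unit ideal, and Cramer's rule gives a left inverse over $\mathcal E$. Applying this inverse to (3.2) proves the first assertion.

For $p=1$ we have

$$K(z)=I+A'A-z^{-1}A-zA'.$$

So the entries of $A$ belong to $\mathcal E$. Q. E. D.

THEOREM 3.2. *There is an integer $n_0$, depending only on $d$ and $k$, with the following property. For every positive definite $V$ and all inputs $u_0,\dots,u_{n_0-1}$, there is a matrix $T$ of polynomials of degree at most $n_0$ such that, in (1.1),*

$$E\,T(x_0,\dots,x_{n_0})=A \tag{3.3}$$

*for all $A$, $B$, $x_0$ and all admissible errors with finite moments of order $n_0$.*

*If $u_0,\dots,u_{s-1}$ span $\mathbb R^k$, then $B$ has a polynomial estimator based on $x_0,\dots,x_{s+n_0}$ which is unbiased in the same sense, given finite moments of order $n_0+1$.*

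PROOF. Theorem 3.1 supplies an unbiased polynomial estimator of $A$ for each infinite input sequence. We must bound its length and degree uniformly.

Let $T$ have degree at most $n$ in $x_0,\dots,x_n$. Substitute the solution of (1.1) and expand. In each term, replace the monomial $e_t^\beta$ by its prescribed mean if $|\beta|\le2$, and by an indeterminate $m_{t\beta}$ otherwise. Require the result to equal $A$ identically in $A,B,x_0$ and the $m_{t\beta}$. This is a finite linear system $(\mathrm L_n)$ for the coefficients of $T$. Its entries are polynomials over $\mathbb Q$ in the inputs.

A real solution of $(\mathrm L_n)$ is unbiased whenever the $n$-th moments are finite. Conversely, a polynomial of this size which is unbiased for all finitely supported admissible errors solves $(\mathrm L_n)$, because their moments of orders $3,\dots,n$ fill a set with interior points. To see this, take a law on whose support the monomials of degree at most $n$ are linearly independent, and perturb its weights.

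Hence, for every real input sequence, some $(\mathrm L_n)$ is solvable. The same is true for a complex sequence $u$. One uses the real inputs $(\operatorname{Re}u,\operatorname{Im}u)$ and substitutes $(B,\sqrt{-1}\,B)$ for their coefficient matrix in the polynomial identity.

Solvability of $(\mathrm L_n)$ is decided by the vanishing or non-vanishing of minors, and it implies solvability of $(\mathrm L_{n+1})$. Suppose that, for every $n$, some real sequence $u^{(n)}$ makes $(\mathrm L_n)$ unsolvable. In a non-principal ultrapower of $\mathbb R$, these sequences define one input sequence for which every $(\mathrm L_n)$ is unsolvable. Its entries generate a countable field of characteristic zero, which embeds in $\mathbb C$. This contradicts the preceding paragraph and proves (3.3).

Finally, choose vectors $v_t$ with $\sum_{t<s}u_tv_t'=I$. Let $T^{(s)}$ be the estimator (3.3) for the system started at time $s$. Then $E[T^{(s)}\mid\mathcal F_s]=A$, so

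$$\sum_{t<s}(x_{t+1}-T^{(s)}x_t)v_t'$$

has mean $B$. Q. E. D.

The proof gives no numerical bound for $n_0$. For given inputs, an estimator is found by solving $(\mathrm L_1),(\mathrm L_2),\dots$ in turn. By conditioning, (3.3) also holds when $x_0$ is random, independent of the errors, and has finite moments of order $n_0$.

We turn to the variance in $(\bar E)$. Write (2.1) as $x_{t+p}=\Theta\varphi_t+e_t$, where

$$\Theta=(A_1,\dots,A_p,B),\qquad \varphi_t=(x_{t+p-1}',\dots,x_t',u_t')'.$$

We call the system *stable* if all roots of $\chi$ lie in the open unit disc.

THEOREM 3.3. *Assume that*

(a) *$\mathcal E=\mathcal R$, as is always the case for $p=1$;*

(b) *there is no input, or $u_t=Q^tu_0$, where $Q$ is orthogonal and $u_0,\dots,u_{k-1}$ are linearly independent.*

*Then there are an integer $q$ and, for all large $n$, estimators $\hat\Theta_n$ based on $x_0,\dots,x_{n+p-1}$ such that:*

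(i) *$E\hat\Theta_n=\Theta$ for all $\Theta$, all initial values, and all admissible errors with finite $q$-th moments.*

(ii) *If also the system is stable and $\sup_tE|e_t|^q<\infty$, then $M=\lim n^{-1}\sum_{t<n}E\varphi_t\varphi_t'$ exists, is positive definite, and does not depend on the error laws. Moreover,*

$$n\operatorname{Cov}(\operatorname{vec}\hat\Theta_n)\longrightarrow M^{-1}\otimes V. \tag{3.4}$$

(iii) *For normal errors, any estimators $\Theta_n^*$ based on the same data and unbiased for all $\Theta$ satisfy, at every stable $\Theta$ and for every vector $c$,*

$$\liminf n\operatorname{Var}(c'\operatorname{vec}\Theta_n^*)\ge c'(M^{-1}\otimes V)c.$$

PROOF. Choose $v_t$ with $\sum_{t<k}u_tv_t'=I$. Then $B=E\sum_{t<k}(\alpha(F)x_t)v_t'$. By (a) and the substitution in the proof of Lemma 2.1, there is a matrix $T_0$ of statistics in $x_0,\dots,x_{\ell+p-1}$, for some $\ell$, with $ET_0=\Theta$ for all initial values. Take $q\ge\max(16,4\deg T_0)$ large enough for this identity to hold.

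Starting the system at time $s$ replaces $B$ by $BQ^s$. Hence

$$T_s=T_0(x_s,\dots,x_{s+\ell+p-1})\operatorname{diag}(I,Q^{-s})$$

is $\mathcal F_{s+\ell}$-measurable and satisfies $E[T_s\mid\mathcal F_s]=\Theta$.

For an interval $J$ of times, put $M_J=|J|^{-1}\sum_{t\in J}\varphi_t\varphi_t'$. Let

$$m=\lfloor n^{3/4}\rfloor,\qquad J_1=[0,m),\qquad J_2=[m,n-m).$$

Put $P=M_{J_1}^{-1}$ if the least eigenvalue of $M_{J_1}$ is at least $1/\log n$, and $P=0$ otherwise. Let $\tilde\Theta$ be the average of $T_{n-m+j\ell}$ over $0\le j<\lfloor m/\ell\rfloor$. Define

$$w_t=\frac{P\varphi_t}{|J_2|},\qquad Z=I-\sum_{t\in J_2}\varphi_tw_t',\qquad \hat\Theta_n=\sum_{t\in J_2}x_{t+p}w_t'+\tilde\Theta Z. \tag{3.5}$$

Then

$$\hat\Theta_n-\Theta=\sum_{t\in J_2}e_tw_t'+(\tilde\Theta-\Theta)Z. \tag{3.6}$$

Both terms are integrable, since $P$ is bounded. Both have mean zero, since $w_t$ is $\mathcal F_t$-measurable and $Z$ is $\mathcal F_{n-m}$-measurable. This proves (i).

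For (ii) we use Burkholder's inequality in the following form: a sum of $j$ martingale differences bounded in $L^r$, $r\ge2$, has $L^r$ norm $O(j^{1/2})$.

Let $\xi_t$ be the state part of $\varphi_t$, and write its recursion as $\xi_{t+1}=\mathcal A\xi_t+\mathcal Bu_t+\tilde e_t$. The matrices $\mathcal A$ and $Q$ have no common eigenvalue, so $YQ=\mathcal AY+\mathcal B$ has a solution $Y$. The vector $\zeta_t=\xi_t-Yu_t$ satisfies $\zeta_{t+1}=\mathcal A\zeta_t+\tilde e_t$. Hence $\varphi_t$ is bounded in $L^q$, and both

$$\zeta_{t+1}\zeta_{t+1}'-\mathcal A\zeta_t\zeta_t'\mathcal A'-\operatorname{Cov}\tilde e_t\qquad\text{and}\qquad \zeta_{t+1}u_{t+1}'-\mathcal A\zeta_tu_t'Q'$$

are martingale differences bounded in $L^8$.

Average them over an interval $J$. Shifting the index costs $O(|J|^{-1})$, and the maps $W\mapsto W-\mathcal AW\mathcal A'$ and $W\mapsto W-\mathcal AWQ'$ are invertible. So the averages of $\zeta_t\zeta_t'$ and $\zeta_tu_t'$ are within $O(|J|^{-1/2})$ in $L^8$ of

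$$\Gamma=\sum_{j\ge0}\mathcal A^j(\operatorname{Cov}\tilde e_0)\mathcal A'^j\qquad\text{and}\qquad0,$$

respectively. The first $p$ terms of $\Gamma$ already have a positive definite sum, as in (2.2).

The entries of $u_tu_t'$ are trigonometric polynomials in $t$, so their averages are within $O(|J|^{-1})$ of a limit. This limit is positive definite, because every sum of $k$ consecutive terms is orthogonally similar to $\sum_{t<k}u_tu_t'$. Consequently $M$ has the stated properties, and uniformly in $J$,

$$\|M_J-M\|_8=O(|J|^{-1/2}).$$

For large $n$, both cases in the definition of $P$ give

$$|P-M^{-1}|\le \mathrm{const}\cdot\log n\,|M_{J_1}-M|.$$

Since $Z=(M-M_{J_2})M^{-1}+M_{J_2}(M^{-1}-P)$, it follows that

$$\|P-M^{-1}\|_8+\|Z\|_4=O(m^{-1/2}\log n).$$

Also $\|\tilde\Theta-\Theta\|_4=O(m^{-1/2})$ and $\|\sum_{J_2}e_t\varphi_t'\|_4=O(n^{1/2})$. By (3.6) and Hölder's inequality,

$$\Big\|\hat\Theta_n-\Theta-\frac1{|J_2|}\sum_{t\in J_2}e_t\varphi_t'M^{-1}\Big\|_2=O\Big(\frac{\log n}{m}\Big)=o(n^{-1/2}).$$

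The vectorized martingale term has covariance $|J_2|^{-1}\big(M^{-1}(EM_{J_2})M^{-1}\big)\otimes V$. This gives (3.4).

For normal errors the likelihood ratio is the exponential of a quadratic polynomial in the observations, and it is differentiable in $L^2$ at the true parameter. The Cramér–Rao inequality therefore applies to every unbiased estimator of finite variance. The information matrix is $\sum_{t<n}E\varphi_t\varphi_t'\otimes V^{-1}$, and (iii) follows. Q. E. D.

Theorems 3.2 and 3.3 differ from the usual remedies for the Hurwicz bias. The expansions of Shaman and Stine [4] and Pope [5] allow its leading term to be removed. Andrews [6] and Zieliński [7] obtain median-unbiasedness in the scalar first-order case. Müller and Wang [8], and Sørbye, Nicolau and Rue [9], construct nearly unbiased estimators numerically for normal errors. We know of no earlier estimator of $A$, for $d\ge2$, whose mean is exact for a fixed sample size, from every initial state, and for error laws of unspecified form.

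The form (3.5) has precedents. The constraint $XS=I$ of [1] corresponds to $Z=0$. Borisov and Konev [10] meet it in the scalar first-order case by observing until a random time. Deshpande, Mackey, Syrgkanis and Taddy [11] combine non-anticipating weights with least squares in the place of $\tilde\Theta$, which leaves a small bias. Lemma 2.2 is related in spirit to the formula for the mean of a Gram determinant of independent vectors [12].

The next theorem shows the role of the two assumptions on the errors. Part (b) uses an argument on moment constraints of the kind given by Hoeffding [13]. See Lei and Wooldridge [14] for its use with fixed regressors.

THEOREM 3.4. *Consider (1.1) without input, with $d\ge2$ and a fixed $x_0\ne0$. For no $n$ is there a function of $x_1,\dots,x_n$ whose mean is $A$ for all $A$ and all finitely supported errors in either one of the following classes:*

(a) *independent, identically distributed errors with mean zero and covariance $\sigma^2I$, where $\sigma>0$ is unknown;*

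(b) *errors with $E[e_t\mid\mathcal F_t]=0$ and $E[e_te_t'\mid\mathcal F_t]=I$.*

PROOF. (a) Let $e_t=0$ with probability $1-\epsilon$, and otherwise let $e_t$ be uniform on the signed coordinate vectors. As $\epsilon\to0$, the mean of an estimator tends to its value at $(0,\dots,0)$, for every $A$ with $Ax_0=0$. There is more than one such $A$.

(b) We may take $d=2$. Indeed, rotate $x_0$ into the first two coordinates, let $A$ vanish outside the corresponding block, and average over independent signs in the other error coordinates.

Let $\mu$ range over the monomials of degree $|\mu|\le2$ in $x_1,\dots,x_n$. From the initial state $y$, the mean of $\mu$ is

$$h_\mu(A,y)=h^0_\mu(A,y)+\gamma_\mu(A),\qquad h_\mu^0(A,y)=\mu(Ay,\dots,A^ny).$$

The covariance term $\gamma_\mu$ occurs only when $|\mu|=2$. It has lower degree in $A$ than the homogeneous polynomial $h^0_\mu$.

We first show that the $h^0_\mu(\cdot,y)$ are linearly independent for every $y\in\mathbb C^2\setminus\{0\}$. Suppose that

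$$\sum_{j\le l}x_j'W_{jl}x_l+\sum_jw_j'x_j+c,$$

with $W_{jj}$ symmetric, vanishes on all trajectories $x_j=A^jy$. The sequence $x_j=b^jy+(a^j-b^j)v$ is such a trajectory, for a complex $A$, whenever $v$ and $y$ are independent. So the polynomial vanishes on this sequence for all $a,b,v$.

In the part quadratic in $v$, the coefficient of $a^jb^l$ gives $v'W_{jl}v=0$. Thus $W_{jl}$ is skew and $W_{jj}=0$. The part linear in $v$ is then

$$\sum_{j<l}v'W_{jl}y\,(a^jb^l-a^lb^j)+\sum_jw_j'v\,(a^j-b^j).$$

Hence $w_j=0$ and $W_{jl}y=0$. A singular skew matrix of order two is zero, so $W_{jl}=0$ and finally $c=0$.

By comparison of the highest terms in $A$, the $h_\mu(\cdot,y)$ are also independent. For the same reason, a combination of them which has degree at most one in $A$ depends only on $Ay$. It therefore suffices to prove the following assertion by induction on $n$:

*If a function of $x_1,\dots,x_n$ has, from a given non-zero initial state, a mean $h(A)$ which is the same for all errors in (b), then $h$ is the mean of a polynomial of degree at most two.*

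The case $n=0$ is clear. Let $T(x_1,\dots,x_{n+1})$ be such a function. For any $A$ and $y$, the law of $e_0$ can be chosen so that $x_1=y$ has positive probability. The law of the later errors can be changed on this event alone. Hence $g(A,y)=E[T\mid x_1=y]$ does not depend on that law. By induction,

$$g(A,y)=\sum_\mu c_\mu(y)h_\mu(A,y)\qquad(y\ne0). \tag{3.7}$$

A finitely supported signed measure which annihilates the polynomials of degree at most two can be added, in a small multiple, to a suitable law of $x_1$. So it annihilates $g(A,\cdot)$. Thus $g(A,\cdot)$ is a polynomial of degree at most two.

For each $y_0\in\mathbb C^2\setminus\{0\}$, choose real matrices $A_\nu$ with $\det[h_\mu(A_\nu,y_0)]\ne0$. By Cramer's rule, $c_\mu$ agrees outside a proper algebraic set with a rational function regular at $y_0$. These rational functions coincide. Being regular on $\mathbb C^2\setminus\{0\}$, the common function is a polynomial. We may therefore take the $c_\mu$ to be polynomials, and then (3.7) holds for all $y$.

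If $\max(\deg c_\mu+|\mu|)>2$, the highest terms in $y$ of (3.7) give a non-trivial relation among the $h^0_\mu(\cdot,y)$ for some $y\ne0$. This is impossible. So $\sum c_\mu(x_1)\mu(x_2,\dots,x_{n+1})$ has degree at most two and has the same mean as $T$. Q. E. D.

## § 4. Some applications.

We begin with (1.1) in low dimensions. For $d=1$ without input, Lemma 2.2 gives

$$E(x_1x_2-x_0x_3)=A.$$

With an unknown intercept, the choice $f_1=z-1$, $f_2=z(z-1)$ gives the unbiased estimator

$$2-(x_2-x_1)^2+(x_1-x_0)(x_3-x_2).$$

For $d=2$ without input, put $\delta=\det A$ and $\Delta=(\operatorname{tr}A)^2-4\delta$. Formula (2.3) yields

$$\Phi(1,z,z^2,z^3)=2+\Delta,\qquad \Phi(1,z,z^3,z^4)=2+\delta\Delta,$$

$$\Phi(1,z^2,z^3,z^5)=2\delta+\Delta^2+4\delta\Delta.$$

Thus $\Delta$, $\delta\Delta$ and $\delta$ are estimable. In Theorem 3.1 one may take

$$\Xi(z)=\chi(z)\chi(-z)=z^4-(\Delta+2\delta)z^2+\delta^2.$$

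Our second application is the scalar autoregression of order $p$ with an unknown intercept. This is (2.1) with $d=k=1$ and $u_t=1$. By Theorem 3.1, the coefficients of $K(z)=\alpha(z)\alpha(1/z)$ are estimable. They do not determine $\alpha$, so a further identity is needed.

Let $\lambda_1,\dots,\lambda_p$ be the roots of $\alpha$, and put $S_\nu=\sum_a(\lambda_a-1)^\nu$. Since

$$z^j+z^{-j}-w^j-w^{-j}=(z^j-w^j)\big(1-(zw)^{-j}\big),$$

the expression

$$W(z,w)=z(z-1)^{\nu-1}(1-w)(zw)^p\,\frac{K(z)-K(w)}{zw-1}=\sum W_{jl}z^jw^l$$

is a polynomial with coefficients in $\mathcal E$. For $\nu\ge2$ we claim that

$$E\Big[\sum W_{jl}x_{s+j}x_{s+l}\Bigm|\mathcal F_s\Big]=S_\nu-(-1)^\nu p. \tag{4.1}$$

Both sides are polynomials in the parameters and in $x_s,\dots,x_{s+p-1}$. We may therefore suppose that the roots are distinct, non-zero, and inside the unit circle. The conditional mean of $x_{s+j}$ is then a combination of $1$ and the $\lambda_a^j$. The polynomial $W$ vanishes whenever both arguments belong to $\{1,\lambda_1,\dots,\lambda_p\}$. Hence the left side of (4.1) does not depend on the state at time $s$.

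It involves only second moments of the errors, so it can be computed for the stationary normal process. Using $W(z,1/z)=z(z-1)^\nu\,dK/dz$, we find

$$\frac1{2\pi i}\oint_{|z|=1}\frac{W(z,1/z)}{K(z)}\frac{dz}{z}=\frac1{2\pi i}\oint_{|z|=1}(z-1)^\nu\frac{dK}{K}=S_\nu-(-1)^\nu p.$$

This proves (4.1). By Lemma 2.1, $S_\nu\in\mathcal E$ for all $\nu\ge2$.

Let $\mathcal E_1\subset\mathcal E$ be the algebra generated by these $S_\nu$ and the coefficients of $K$. By Newton's identities for the $(\lambda_a-1)^2$, the ring $\mathcal R$ is finite over $\mathbb R[S_2,S_4,\dots,S_{2p}]$. So $\mathcal E_1$ is finitely generated, and its generators define a finite morphism from the space $\mathbb C^p$ of monic polynomials $\alpha$ onto an affine variety. For large $z$,

$$\log\frac{\alpha(z)}{(z-1)^p}=-\sum_{\nu\ge1}\frac{S_\nu}{\nu(z-1)^\nu}.$$

Two polynomials with the same image thus have a quotient of the form $\exp(\kappa/(z-1))$. This is rational only for $\kappa=0$, so the morphism is injective. Likewise, a tangent vector $\dot\alpha$ in the kernel of its differential satisfies $\dot\alpha/\alpha=\kappa/(z-1)$ for some $\kappa$. Then

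$$0=\frac{\dot K}{K}=\frac{\kappa}{z-1}+\frac{\kappa}{z^{-1}-1}=-\kappa,$$

so $\dot\alpha=0$.

A finite bijective morphism of complex varieties with everywhere injective differential is an isomorphism ([15], Theorem 14.9). Hence $\mathcal E_1=\mathcal R$, and Theorem 3.3 applies.

THEOREM 4.1. *Consider a scalar autoregression of order $p$ with an unknown intercept and independent errors of mean zero and known variance $V$. There is $q=q(p)$ such that, for all large $n$, its coefficients and intercept have an estimator which is exactly unbiased for all parameter values, all initial values, and all such errors with finite $q$-th moments. If the autoregression is stable and these moments are bounded, the estimator satisfies (3.4).*

Lastly, consider a system operated under feedback,

$$x_{t+1}=Ax_t+Bv_t+e_t,\qquad v_{t+1}=\Lambda x_{t+1}+\eta_t, \tag{4.2}$$

where $x_t$ and $v_t$ are observed and the gain $\Lambda$ is known. Let all the $e_t$ and $\eta_t$ be independent, with mean zero and known positive definite covariances $V$ and $V_1$, respectively.

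The pair $(x_t,v_t)$ satisfies (1.1) without input, with transition matrix $\binom{I}{\Lambda}(A\ \ B)$. Its errors $(e_t,\Lambda e_t+\eta_t)$ are independent and have a known positive definite covariance. The non-zero eigenvalues of the transition matrix are those of $A+B\Lambda$. Taking the first $d$ rows of the estimator in Theorem 3.3 gives our last result.

THEOREM 4.2. *Under the above assumptions on (4.2), there is an integer $q$ such that, for all large $n$, the pair $(A,B)$ has an estimator which is exactly unbiased for all $A$, $B$, all initial values, and all laws of $e_t,\eta_t$ with finite $q$-th moments. If all eigenvalues of $A+B\Lambda$ lie in the open unit disc and these moments are bounded, the estimator satisfies (3.4) with $\varphi_t=(x_t',v_t')'$.*
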